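# Quickest Detection of Deception Attacks from the Innovation Alone: The Price of Ignoring the Watermark

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much an attack detector loses when it monitors the Kalman innovation but is not told the physical watermark. We consider a linear quadratic Gaussian (LQG) loop with a stable controller and an independent and identically distributed (iid) watermark. The attacker replaces all measurements by arbitrary data independent of the watermark being applied. As the average run length $\tau$ grows, the minimax detection delay is $(1+o(1))\log\tau/I$. For detectors that also see the watermark, the rate $I=I_{\rm jt}$ is linear in the watermark covariance. For innovation-only detectors, the rate $I=I_{\rm inn}$ vanishes exactly when the visible part of the watermark is Gaussian and a certain $\mathcal H_\infty$ norm is at most one. The delay is then proportional to $\tau$. Our main result concerns a bounded watermark of fixed shape and amplitude $a\to0$. We prove that $I_{\rm inn}=\exp(-(\Psi+o(1))/a^2)$, where $\Psi$ is the squared distance, in an explicit norm, from the origin to the complex zeros of the watermark's Laplace transform. Under a small peak constraint on the watermark cost, a binary rank-one watermark has the best exponent, and it gives $I_{\rm inn}=\exp(-(\pi^2/8+o(1))/I_{\rm jt})$.

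## I. Introduction

An adversary who controls the sensors of a networked control system can simulate a healthy plant and report the simulation. Physical watermarking counters this by adding a private random signal to the control input. True measurements respond to the signal and fake ones do not, so the innovation of the Kalman filter changes when an attack begins.

The detector can use the watermark in two ways. It can test the innovation jointly with the watermark, or it can test only whether the innovation is still white Gaussian noise. The second option covers the usual residual monitors and keeps the secret out of the monitoring equipment. This paper asks what that option costs against an attacker who knows it has been chosen.

### A. Related Work

Mo and Sinopoli [2] introduced physical watermarking with a $\chi^2$ detector on the innovation. The watermark was optimized in [3], [4]. Naha, Teixeira, Ahlén and Dey [1], building on [5], proposed a cumulative sum (CUSUM) test on the joint distribution of the innovation and an iid Gaussian watermark. For a known Gauss–Markov attack, they compare its Kullback–Leibler divergence (KLD) with that of the innovation alone, and report a cost saving of about 64% in one example. That comparison is our starting point. Their later work [6] switches the watermark on and off adaptively.

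Individual residual tests are known to be vulnerable. Satchidanandan and Kumar use two tests against general attacks [7], and show by counterexamples that neither can be dropped [8]. Adversaries who learn a model of the system can evade the $\chi^2$ detector [9]. The innovation KLD is used as a measure of stealth in [10], and [11] observes that covariance matching does not ensure stealth when the innovation is non-Gaussian. To our knowledge, the best worst-case performance of innovation-only detectors has not been determined as a function of the watermark distribution.

Our problem is related to Cramér's theorem [12], which says that independent summands of a Gaussian vector are Gaussian. Sapogov's stability version has an error of order $1/\sqrt{\log(1/\varepsilon)}$ when the sum is $\varepsilon$-close to Gaussian. Bobkov, Chistyakov and Götze [13] survey this theory and prove entropic versions for regularized summands. These are one-dimensional bounds, uniform over the summands, with unspecified constants. We need the exact exponent for a given summand, and we need it per unit time for a filtered process.

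### B. Motivations and Contributions

Under attack, the innovation is the sum of a signal chosen by the attacker and an independent filtered copy of the watermark. The attacker wants this sum to look like white Gaussian noise. Cramér's theorem forbids an exact match for a non-Gaussian watermark, so the issue is how close the attacker can get. Our contributions are as follows.

(i) We identify the first-order minimax delay of both detector classes, for every iid watermark with finite variance (Theorem 1).

(ii) We characterize the watermarks for which innovation-only detection has rate zero (Theorem 2).

(iii) For every bounded watermark shape that is visible in the innovation, we find the exact exponential order of the innovation-only rate as the amplitude tends to zero (Theorem 3). This is the main result. It requires an attack that hides arbitrarily many overlapping watermark responses at once.

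(iv) We find the best exponent over all peak-limited iid watermarks (Theorem 4), and show that the loss can be avoided when only the mean cost is limited (Proposition 1).

The first two items adapt standard methods, including the change-of-measure argument of Lai [14] and the least-favourable-distribution approach to robust detection [15].

### C. Paper Organization

Section II gives the model and Section III the performance criteria. Section IV states the results, Section V evaluates them in examples, and Section VI concludes. The proofs are in the appendices.

### D. Notations

The standard Gaussian law in any dimension, and its density, are written $\varphi$. We write $D(X\|\varphi)$ for the KLD of the law of $X$ from $\varphi$, in nats. The Euclidean norm is $|\cdot|$, and $s\cdot x=\sum_i s_ix_i$ without conjugation. For a random vector $U$, put

$$M_U(s)=\mathbb E\,e^{s\cdot U},\qquad \Delta(U)=\inf_Z D(Z+U\,\|\,\varphi),$$

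where $Z$ ranges over random vectors independent of $U$. The symbol $c_0$ denotes a finite constant that may change from line to line.

## II. System and Attack Model

### A. System Model during Normal Operations

As in [1], the plant is

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k,$$

with $n$ states, $p$ inputs, $m$ outputs and independent white Gaussian noises. The loop is in steady state. The Kalman gain is $K$, the innovation covariance is $\Sigma_\gamma\succ0$, and the LQG gain $L$ makes $A+BL$ strictly stable. The input is

$$u_k=L\hat x_{k|k}+e_k .$$

The watermark $(e_k)$ is iid and independent of the noises. It has mean zero and finite covariance $\Sigma_e$, but need not be Gaussian. It raises the control cost by $\Delta LQG=\operatorname{tr}(H\Sigma_e)$, where $H\succ0$ is given in [1, Theorem 3].

We assume that the controller matrix $F=(A+BL)(I-KC)$ is strictly stable. This is equivalent to the stability assumption in [1, Lemma 1].

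Let $\bar y_k$ be the received measurement, and define the whitened innovation

$$\xi_k=\Sigma_\gamma^{-1/2}(\bar y_k-C\hat x_{k|k-1}).$$

Without an attack, $(\xi_k)$ is iid with law $\varphi$ and is independent of $(e_k)$.

### B. Attack Strategy and Changes in System Model

From an unknown time $\nu\ge1$, the attacker sends $\bar y_k=z_k$. Let $\mathcal P_\nu=(\xi_k,e_{k-1})_{k<\nu}$ denote the past. An *attack* is any process $z$ such that $(e_k)_{k\ge\nu-1}$ is independent of $(z,\mathcal P_\nu)$. The attacker may therefore know the model, the detector and the past, but does not observe the watermark or its effects during the attack.

The attacks in our lower bounds on the delay are also independent of $\mathcal P_\nu$, like the Gauss–Markov attack of [1].

Put $r_k=(A+BL)\hat x_{k-1|k-1}$, so that $\hat x_{k|k-1}=r_k+Be_{k-1}$. Iterating

$$\hat x_{k+1|k}=F\hat x_{k|k-1}+(A+BL)Kz_k+Be_k$$

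gives, for $k\ge\nu$,

$$\xi_k=\zeta_k+\sum_{i=\nu}^{k}G_{k-i}e_{i-1}-\Sigma_\gamma^{-1/2}CF^{k-\nu}r_\nu,\qquad G_j=-\Sigma_\gamma^{-1/2}CF^jB. \tag{1}$$

Here $\zeta$ is a causal linear function of $z$ with invertible diagonal term $\Sigma_\gamma^{-1/2}$. Choosing $z$ is thus the same as choosing $\zeta$.

Define

$$G(\omega)=\sum_{j\ge0}G_je^{-ij\omega},\qquad \Gamma=\sum_{j\ge0}G_j^TG_j .$$

For a single output, $\Gamma$ is the matrix $H_{KLD}$ of [1] divided by the innovation variance. Every $G_j$ vanishes on $\ker\Gamma$, so only $\Gamma^{1/2}e_k$ affects (1). We call it the *visible part* of the watermark, and we assume $\Gamma\ne0$.

## III. Detectors and Delay in Detection

An *innovation-only detector* is a stopping time $T\ge1$ of the sequence $(\xi_k)_{k\ge1}$. It sees neither the measurements nor the inputs. A *joint detector* is a stopping time of $(\xi_k,e_{k-1})_{k\ge1}$.

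The average run length (ARL) is $\mathbb E_\infty T$, the mean alarm time without an attack. The supremum of the average detection delay (SADD) is

$$\mathrm{SADD}(T)=\sup_{\nu}\ \sup_{\text{attacks}}\ \mathbb E_\nu[\,T-\nu+1\mid T\ge\nu\,].$$

Let $\mathrm{SADD}_{\rm inn}(\tau)$ and $\mathrm{SADD}_{\rm jt}(\tau)$ be its infima over the two classes, subject to $\mathbb E_\infty T\ge\tau$.

Let $\mathcal G_N$ be the $N\times N$ block lower-triangular Toeplitz matrix with blocks $G_{k-i}$, and let $\mathbf e$ stack $N$ consecutive watermark samples. The least divergence that an attacker can achieve over $N$ samples, ignoring the transient in (1), is

$$D_N=\Delta(\mathcal G_N\mathbf e).$$

## IV. Main Results

### A. Minimax Delay

**Theorem 1.** *Let*

$$I_{\rm inn}=\sup_N \frac{D_N}{N},\qquad I_{\rm jt}=\frac12\operatorname{tr}(\Gamma\Sigma_e).$$

*Then $D_N/N\to I_{\rm inn}$. As $\tau\to\infty$, with the convention $1/0=\infty$,*

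$$\frac{\mathrm{SADD}_{\rm inn}(\tau)}{\log\tau}\to\frac1{I_{\rm inn}},\qquad \frac{\mathrm{SADD}_{\rm jt}(\tau)}{\log\tau}\to\frac1{I_{\rm jt}}.$$

*Proof.* See Appendix A. ∎

### B. Gaussian Watermarks

Let $\lambda_i(\omega)$ be the eigenvalues of $G(\omega)\Sigma_eG(\omega)^*$. Put $d_+(\lambda)=\frac12(\lambda-1-\log\lambda)$ for $\lambda>1$, and $d_+(\lambda)=0$ otherwise.

**Theorem 2.** *If $\Gamma^{1/2}e_0$ is Gaussian, possibly degenerate, then*

$$I_{\rm inn}=\frac1{2\pi}\int_{-\pi}^{\pi}\sum_i d_+(\lambda_i(\omega))\,d\omega. \tag{2}$$

*For a general watermark, $I_{\rm inn}=0$ if and only if $\Gamma^{1/2}e_0$ is Gaussian and $\|G\Sigma_e^{1/2}\|_{\mathcal H_\infty}\le1$. In that case $\mathrm{SADD}_{\rm inn}(\tau)=\Theta(\tau)$.*

*Proof.* See Appendix B. ∎

**Remark 1.** Below the $\mathcal H_\infty$ threshold, the attacker removes from its own noise exactly the spectrum that the watermark adds. No innovation-only detector then beats a timer by more than a constant factor. Any watermark with a non-Gaussian visible part restores a positive rate. We now measure that rate for weak bounded watermarks.

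### C. Bounded Watermarks

For $s=\sigma+it$ with $\sigma,t\in\mathbb R^d$, define

$$\psi(s)=\begin{cases}|\sigma|^2+|t|^2,&|\sigma|\le|t|,\\[2pt] \frac12(|\sigma|+|t|)^2,&|\sigma|\ge|t|,\end{cases}\qquad \Omega_R=\{s:\psi(s)\le R^2\}.$$

As a function of $(|\sigma|,|t|)$, $\sqrt\psi$ is the planar norm whose unit ball is the convex hull of the unit disc and $(\pm\sqrt2,0)$. This norm is nondecreasing in each coordinate. Three facts follow:

- $\Omega_R$ is compact and convex.
- $\Omega_R$ contains the complex ball of radius $R$ and the real ball of radius $\sqrt2R$. On it, $|t|\le R$ and $|\sigma|\le\sqrt2R$.
- Multiplication by a real matrix of norm at most one does not increase $\psi$.

**Theorem 3.** *Let $\bar e$ be bounded with mean zero, and suppose that $V=\Gamma^{1/2}\bar e$ is not almost surely zero. Then*

$$\Psi=\min\{\psi(s):s\in\mathbb C^p,\ M_V(s)=0\}$$

*lies in $(0,\infty)$. If the watermark samples are distributed as $a\bar e$, then*

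$$\lim_{a\to0}a^2\log I_{\rm inn}=-\Psi .$$

*Proof.* See Appendix F, which combines Lemmas 1–3 below. ∎

**Remark 2.** For the same watermark, $I_{\rm jt}=\frac12a^2\,\mathbb E|V|^2$. Hence

$$I_{\rm inn}=\exp\Big(-\frac{c_V+o(1)}{I_{\rm jt}}\Big),\qquad c_V=\frac12\Psi\,\mathbb E|V|^2. \tag{3}$$

For a rank-one watermark, $c_V$ depends only on the shape of its scalar distribution and not on the plant. In statements about delay, the limit $\tau\to\infty$ is taken before $a\to0$.

The first lemma turns a zero of the Laplace transform into a test.

**Lemma 1.** *If $U$ is bounded and $M_U(s)=0$, then $\liminf_{a\to0}a^2\log\Delta(aU)\ge-\psi(s)$.*

*Proof.* See Appendix C. ∎

**Remark 3.** For a binary watermark the test is explicit. Let $\pm g$ be the response to one watermark sample over a window, and let $\boldsymbol\xi$ stack the innovations in that window. The statistic

$$\cos\big(\pi\,g\cdot\boldsymbol\xi/(2|g|^2)\big)$$

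has mean $e^{-\pi^2/(8|g|^2)}$ without an attack, and mean zero under every attack.

The other two lemmas construct the attack. Call $U$ *$(R,b)$-regular* if $|U|\le b$ almost surely and $|M_U|\ge1/b$ on $\Omega_R$.

**Lemma 2.** *Let $d\ge1$, $0<R_1<R$ and $b\ge1$. There are $c,a_0>0$, depending only on these numbers, with the following property. For every $(R,b)$-regular $U$ in $\mathbb R^d$ and every $a<a_0$, there is $Y$ independent of $U$ such that*

*(i) $D(Y+aU\|\varphi)\le e^{-R_1^2/a^2}$;*

*(ii) $\varphi=(1-\varepsilon)\,\mathrm{Law}(Y+aU)+\varepsilon\varrho$ for some probability measure $\varrho$ and some $0\le\varepsilon\le e^{-c/a^2}$.*

*Proof.* See Appendix D. ∎

**Lemma 3.** *Let $0<R_1<R$ and $b\ge1$. There is $a_0>0$, depending only on these numbers and on $(G_j)$, with the following property. If $a<a_0$ and $\Gamma^{1/2}e_0=aV$ with $V$ being $(R,b)$-regular, then*

$$D_N\le Ne^{-R_1^2/a^2}\qquad\text{for every }N.$$

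*Proof.* See Appendix E. ∎

**Remark 4.** Lemma 2 cannot be applied directly to long horizons, because its constants depend on the dimension. Nor can the attacker reserve the full Gaussian variance for each watermark sample, because the responses overlap.

The proof of Lemma 3 spends a small fraction of the variance to hide almost all samples exactly. The remaining samples form rare clusters, and each cluster can use almost all the variance. This is why the $\mathcal H_2$ quantity $\Gamma$ governs Theorem 3, although an $\mathcal H_\infty$ norm governs Theorem 2.

### D. Optimum Watermarking Signal

Let $\kappa$ be the largest eigenvalue of $H^{-1}\Gamma$. Choose $v_*$ with $\Gamma v_*=\kappa Hv_*$ and $v_*^THv_*=1$. Let $\mathcal E_J$ be the set of zero-mean laws that satisfy the peak constraint $e_0^THe_0\le J$ almost surely.

**Theorem 4.** *We have $\sup_{\mathcal E_J}I_{\rm jt}=\kappa J/2$, whereas*

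$$\sup_{\mathcal E_J}I_{\rm inn}=\exp\Big(-\frac{\pi^2/4+o(1)}{\kappa J}\Big)\qquad\text{as }J\to0 .$$

*The binary watermark $e_k=\pm\sqrt J\,v_*$ with equiprobable signs attains the first supremum and the exponent of the second.*

*Proof.* See Appendix F. ∎

**Remark 5.** To reach a small target rate $I$, a joint detector needs the peak budget $2I/\kappa$. An innovation-only detector needs $(\pi^2/4+o(1))/(\kappa\log(1/I))$. The ratio of the two budgets is unbounded as $I\to0$.

The peak constraint is essential.

**Proposition 1.** *If $e_0$ is discrete with entropy $\mathsf H$, then $I_{\rm jt}-\mathsf H\le I_{\rm inn}\le I_{\rm jt}$. Under the mean constraint $\Delta LQG\le J$ alone, $\sup I_{\rm inn}=\sup I_{\rm jt}=\kappa J/2$.*

*Proof.* See Appendix F. ∎

## V. Numerical Results

The values in this section are evaluations of the formulas above, not simulations.

### A. Effect of the Watermark Shape

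The table gives the constant in (3) for rank-one watermarks of peak amplitude one. The ternary watermark is $\pm1$ with total probability $\varpi<1/2$ and is zero otherwise. Its nearest zeros are $\pm\operatorname{arccosh}(1/\varpi-1)\pm i\pi$. The last two rows use different branches of $\psi$.

| Shape | A nearest zero | $\Psi$ | $c_V$ |
|---|---|---|---|
| Binary | $i\pi/2$ | $\pi^2/4$ | $\pi^2/8\approx1.23$ |
| Uniform | $i\pi$ | $\pi^2$ | $\pi^2/6\approx1.64$ |
| Ternary, $\varpi=1/4$ | $1.763+i\pi$ | $12.98$ | $1.62$ |
| Ternary, $\varpi=1/100$ | $5.288+i\pi$ | $35.53$ | $0.18$ |

### B. A Scalar Loop

Take $A=B=C=1$. Let the process and measurement noise variances be $1$ and $2$, and let the state and input weights be $1$ and $2$. Then

$$K=\tfrac12,\quad L=-\tfrac12,\quad \Sigma_\gamma=H=4,\quad G_j=-\tfrac12\,4^{-j},\quad \Gamma=\tfrac4{15},\quad \|G\|_{\mathcal H_\infty}=\tfrac23.$$

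The cost without a watermark is $3$, and $I_{\rm jt}=\Delta LQG/30$ for every watermark shape.

A Gaussian watermark has $I_{\rm inn}=0$ whenever $\Delta LQG\le9$, that is, until the control cost has quadrupled. A binary watermark always has $I_{\rm inn}>0$, but $\log I_{\rm inn}\sim-37.0/\Delta LQG$ as $\Delta LQG\to0$.

## VI. Conclusion

Against a worst-case attacker, the joint test of [1] gains much more than a constant factor when the watermark is weak. Without access to the watermark, the detection rate is zero for a weak iid Gaussian watermark. It is exponentially small for a weak bounded watermark of fixed shape, and the zeros of the Laplace transform give the exact exponent. We have not determined the subexponential factor, or the exponent for unbounded non-Gaussian watermarks. Correlated watermarks are also outside the scope of this paper.

## Appendix A: Proof of Theorem 1

We treat both classes together. In the joint case, $D_N$ stands for the infimum over $Z$ of the KLD of $(Z+\mathcal G_N\mathbf e,\mathbf e)$ from $\varphi\otimes\mathrm{Law}(\mathbf e)$.

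If $D(X\|\varphi)<\infty$, then $|\mathbb EX|^2\le2D(X\|\varphi)$. So for a fixed vector $\beta$,

$$D(X+\beta\|\varphi)=D(X\|\varphi)+\beta\cdot\mathbb EX+\tfrac12|\beta|^2\le\Big(\sqrt{D(X\|\varphi)}+|\beta|/\sqrt2\Big)^2. \tag{4}$$

The same bound holds for the joint divergence. The equality in (4) shows that the joint value of $D_N$ is $\frac12\mathbb E|\mathcal G_N\mathbf e|^2$, which divided by $N$ tends to $I_{\rm jt}$. The innovation-only value is no larger.

*Upper bound on the delay.* Fix $N$ with $D_N>0$, and fix $0<\epsilon<D_N$. Compactify $\mathbb R^{Nm}$ by one point $\infty$, with $\infty+x=\infty$. For a probability measure $\mu$ on this compact space and a bounded continuous function $f$, put

$$\Phi(\mu,f)=\int\mathbb E f(x+\mathcal G_N\mathbf e,\mathbf e)\,\mu(dx)-\log\mathbb E\,e^{f(W,\mathbf e)},$$

where $W\sim\varphi$ is independent of $\mathbf e$. In the innovation-only case, $f$ does not depend on its second argument.

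The function $\Phi$ is affine and weakly continuous in $\mu$, and concave in $f$. By the Donsker–Varadhan formula [16], $\sup_f\Phi(\mu,f)$ is the relevant KLD for $Z\sim\mu$. It is infinite if $\mu$ charges $\infty$. Fan's minimax theorem [17] therefore gives a bounded $f$ with

$$\mathbb E\,e^{f(W,\mathbf e)}=1,\qquad \inf_x\mathbb Ef(x+\mathcal G_N\mathbf e,\mathbf e)\ge D_N-\epsilon. \tag{5}$$

Evaluate $f$ on consecutive blocks of $N$ observations, obtaining $f_1,f_2,\dots$. Raise an alarm when the CUSUM statistic $S_j=\max(0,S_{j-1}+f_j)$, with $S_0=0$, reaches $\log\tau$.

Put $\Lambda_0=0$ and $\Lambda_j=(1+\Lambda_{j-1})e^{f_j}$. Without an attack, $\Lambda_j-j$ is a martingale and $e^{S_j}\le\max(1,\Lambda_j)$. Optional stopping shows that the ARL is at least $\tau$.

Under attack, condition on $z$, $\mathcal P_\nu$ and the watermark samples of earlier blocks. By (1) and (5), every block starting at or after $\nu$ has conditional mean increment at least $D_N-\epsilon$. Optional stopping now gives

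$$\mathrm{SADD}\le N+N\,\frac{\log\tau+\|f\|_\infty}{D_N-\epsilon}. \tag{6}$$

*Lower bound on the delay.* Let $T$ have ARL at least $\tau$ and finite SADD $\bar d$. Truncating $T$ does not increase its SADD, so we may assume $\tau/2\le\mathbb E_\infty T<\infty$. Fix an integer $\ell<\tau/6$.

Without an attack, $r_k$ is the output of a strictly stable filter driven by $(\xi_k,e_{k-1})$. Wald's identity gives $\mathbb E_\infty\sum_{k\le T}|r_k|^2\le c_0\mathbb E_\infty T$. Also,

$$\sum_k\mathbb P_\infty(k\le T<k+\ell)\le\ell.$$

Average over $k$ with the weights $\mathbb P_\infty(T\ge k)/\mathbb E_\infty T$ and apply Markov's inequality twice. This yields a time $\nu$ with

$$\mathbb P_\infty(T<\nu+\ell\mid T\ge\nu)\le6\ell/\tau,\qquad \mathbb E_\infty[\,|r_\nu|^2\mid T\ge\nu\,]\le c_0. \tag{7}$$

From now on, condition on $T\ge\nu$.

Start an attack at $\nu$. Let $\zeta$ consist of iid blocks $Z_j$ of length $N$, independent of everything else, each achieving divergence at most $D_N+1$. Block $j$ starts at $t_j=\nu+(j-1)N$, and its innovations are $Z_j+\mathcal G_N\mathbf e_j+\beta_j$. Here $\beta_j$ is the response to $r_\nu$ and to the watermark samples of earlier blocks.

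By stability of $F$, there are $\lambda<1$ and $c_0$, independent of $N$, such that

$$|\beta_j|^2\le c_0\Big(\lambda^{t_j-\nu}|r_\nu|^2+\sum_{i=\nu}^{t_j-1}\lambda^{t_j-i}|e_{i-1}|^2\Big).$$

Let $j_T$ be the number of blocks started by time $\min(T,\nu+\ell-1)$. Then $\mathbb E_\nu j_T\le\bar d/N+1$. For $j'<j$, the event $\{j_T\ge j\}$ is contained in $\{j_T\ge j'\}$, which is independent of $\mathbf e_{j'}$. Summing the geometric series gives

$$\mathbb E_\nu\sum_{j\le j_T}|\beta_j|^2\le c_0(1+\mathbb E_\nu j_T).$$

Consider the KLD between the laws, with and without the attack, of the observations up to the end of block $j_T$. Apply the chain rule. By convexity, conditioning each block on all earlier $Z_i$, $\mathbf e_i$ and $\mathcal P_\nu$ can only increase its term. By (4), the KLD is then at most

$$(\bar d/N+1)\big((1+\epsilon)D_N+c_\epsilon\big)+c_\epsilon, \tag{8}$$

for every $\epsilon>0$, where $c_\epsilon$ does not depend on $N$, $\ell$ or $\tau$.

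The event $\{T<\nu+\ell\}$ has probability at least $1-\bar d/\ell$ under attack. By (7) and data processing, the same KLD is at least

$$(1-\bar d/\ell)\log\frac{\tau}{6\ell}-\log2. \tag{9}$$

Take $\ell=\lceil\log^2\tau\rceil$. Comparing (8) and (9) gives

$$\liminf_{\tau\to\infty}\frac{\mathrm{SADD}(\tau)}{\log\tau}\ge\frac{N}{(1+\epsilon)D_N+c_\epsilon}\qquad\text{for all }N,\epsilon .$$

The lower limit is therefore at least $1/\liminf_N(D_N/N)$. By (6), the upper limit is at most $1/\sup_N(D_N/N)$. The two bounds must coincide, which proves the theorem. ∎

## Appendix B: Proof of Theorem 2

Suppose that $\Gamma^{1/2}e_0$ is Gaussian. Then $\mathcal G_N\mathbf e$ is Gaussian with covariance $\Sigma_N=\mathcal G_N(I\otimes\Sigma_e)\mathcal G_N^T$.

Work in an eigenbasis of $\Sigma_N$. The divergence from the product law $\varphi$ is at least the sum of the marginal divergences. The $i$th marginal of $Z+\mathcal G_N\mathbf e$ has variance at least $\lambda_i(\Sigma_N)$, so its divergence is at least $d_+(\lambda_i(\Sigma_N))$. Equality holds for $Z\sim\mathcal N(0,(I-\Sigma_N)_+)$. Thus

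$$D_N=\sum_id_+(\lambda_i(\Sigma_N)).$$

The matrix $\Sigma_N$ differs from the block Toeplitz matrix with symbol $G\Sigma_eG^*$ by a positive semidefinite matrix of rank at most $n$, which is the contribution of the initial state. Szegő's eigenvalue distribution theorem for Hermitian block Toeplitz matrices [18] gives (2). By continuity of the symbol, (2) vanishes exactly when $\|G\Sigma_e^{1/2}\|_{\mathcal H_\infty}\le1$.

Now let the watermark be general, with $I_{\rm inn}=0$. Then $D_n=0$, so there are $Z_j$ with $Z_j+\mathcal G_n\mathbf e\to\varphi$ in law. The sequence $(Z_j)$ is tight, and a subsequential limit satisfies $Z+\mathcal G_n\mathbf e\sim\varphi$.

Apply Cramér's theorem to each linear form. It shows that the independent summand $(G_0e_0,\dots,G_{n-1}e_0)$ is Gaussian. By the Cayley–Hamilton theorem, the map $e\mapsto(G_0e,\dots,G_{n-1}e)$ has kernel $\ker\Gamma$. Hence $\Gamma^{1/2}e_0$ is Gaussian.

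Finally, suppose $I_{\rm inn}=0$, so that $\Sigma_\ell\preceq I$ for every $\ell$. In the lower bound of Appendix A, use a single block of length $\ell$ with $Z\sim\mathcal N(0,I-\Sigma_\ell)$. The KLD is at most $\frac12\mathbb E|\beta_1|^2\le c_0$. Taking $\ell=\lceil c\tau\rceil$ with $c$ small, (9) forces $\bar d\ge\ell/2$. The timer $T=\lceil\tau\rceil$ gives the matching upper bound. ∎

## Appendix C: Proof of Lemma 1

Let $Q$ be the law of $Z+aU$, with density $q$ and $D=D(Q\|\varphi)<\infty$. We use

$$\int(\sqrt q-\sqrt\varphi)^2\le D,\qquad q-\varphi=(\sqrt q-\sqrt\varphi)^2+2\sqrt\varphi\,(\sqrt q-\sqrt\varphi).$$

For every bounded $g$ and every event $\mathcal A$, these give

$$|\mathbb E_Qg-\mathbb E_\varphi g|\le\|g\|_\infty D+2\sqrt{D\,\mathbb E_\varphi|g|^2},\qquad Q(\mathcal A)\le2\varphi(\mathcal A)+2D. \tag{10}$$

Write $s=\sigma+it$, $u=|\sigma|$ and $v=|t|$. Put

$$\mu=|\mathbb E_\varphi e^{s\cdot x/a}|=e^{(u^2-v^2)/(2a^2)}.$$

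If $u=0$, take $g(x)=e^{s\cdot x/a}$. Then $\mathbb E_Qg=0$, and (10) gives $D\ge\mu^2/9$, as required.

If $u>0$, fix $\vartheta>u+v$ and set

$$\theta=u\vartheta/a^2,\qquad g(x)=e^{s\cdot x/a}\,\mathbf 1\{\sigma\cdot x/a\le\theta\}.$$

The truncation changes the $\varphi$-mean by at most $e^{(u^2-(\vartheta-u)^2)/(2a^2)}=o(\mu)$.

Let $b$ bound $|\sigma\cdot U|$, and let $\mathcal A=\{x:\sigma\cdot x/a\ge\theta-2b\}$. If $\sigma\cdot Z/a\le\theta-b$, the truncation is inactive, and the conditional mean of $g$ given $Z$ is $e^{s\cdot Z/a}M_U(s)=0$. Otherwise $Z+aU\in\mathcal A$. Therefore

$$|\mathbb E_Qg|\le e^\theta Q(\mathcal A)\le2e^\theta\varphi(\mathcal A)+2e^\theta D .$$

The Gaussian tail bound gives $e^\theta\varphi(\mathcal A)=O(e^{(u\vartheta-\vartheta^2/2)/a^2})=o(\mu)$. So for small $a$, uniformly in $Z$, (10) yields

$$\frac\mu2\le3e^\theta D+2\sqrt{D\,\mathbb E_\varphi|g|^2}.$$

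It follows that

$$D\ge\min\Big\{\frac{\mu e^{-\theta}}{12},\ \frac{\mu^2}{64\,\mathbb E_\varphi|g|^2}\Big\}. \tag{11}$$

For $0\le\lambda\le2$,

$$\mathbb E_\varphi|g|^2\le e^{(2-\lambda)\theta}\,\mathbb E_\varphi e^{\lambda\sigma\cdot x/a}=\exp\Big(\frac{(2-\lambda)u\vartheta+\lambda^2u^2/2}{a^2}\Big).$$

Choose $\lambda=\min(2,1+v/u)$, let $a\to0$, and then let $\vartheta\downarrow u+v$. The first term in (11) has exponent $(u+v)^2/2\le\psi(s)$. The bound on the second has exponent $u^2+v^2$ if $u\le v$, and $(u+v)^2/2$ otherwise. This equals $\psi(s)$ in both cases. ∎

## Appendix D: Proof of Lemma 2

We truncate the Laplace inversion formula for the deconvolution of $\varphi$, on a contour that passes through the saddle point. Fix $R_1<R_2<R_3<R$. All constants below depend only on $d$, $b$ and these radii. Regularity bounds $1/M_U$ and its gradient on $\Omega_R$.

*Contours.* Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$. For real $X$ with $|X|\le\sqrt2R_3$, put

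$$\rho_X=\sqrt{R^2-|X|^2/4},\qquad w_X=R^2-|X|^2/2\ \ge\ R^2-R_3^2>0,$$

$$s_X(u)=(1-|u|/2)X+i\rho_Xu\quad(u\in\mathbb B),\qquad k_X(s)=\exp\Big(\frac{(s-X)\cdot(s-X)}{2a^2}\Big).$$

The map $s_X$ parametrizes a cone. Its vertex is $X$, and its rim consists of points of modulus $R$. By convexity the cone lies in $\Omega_R$. On it,

$$|k_X(s_X(u))|=e^{-|u|^2w_X/(2a^2)}. \tag{12}$$

For a Lipschitz map $s:\mathbb B\to\mathbb C^d$ and a holomorphic function $h$, write

$$\int_sh=(2\pi a^2)^{-d/2}\,i^{-d}\int_{\mathbb B}h(s(u))\det\frac{\partial s}{\partial u}\,du .$$

The form $h\,ds_1\wedge\dots\wedge ds_d$ is closed. Suppose $h$ is holomorphic near the straight-line homotopy between two such maps $s$ and $s'$. Stokes' theorem on $\mathbb B\times[0,1]$ gives

$$\Big|\int_sh-\int_{s'}h\Big|\le c_0a^{-d}\sup_{|u|=1,\ 0\le\theta\le1}\big|h\big((1-\theta)s(u)+\theta s'(u)\big)\big|. \tag{13}$$

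The constant is uniform, because all maps used below have uniformly bounded values and Lipschitz constants.

Put $\eta_X=a^{-d}e^{-w_X/(2a^2)}$. Compare $s_X$ with the flat disc $u\mapsto X+i\rho_Xu$. On that disc, the integral of the entire function $k_X$ is $\varphi\{|x|\le\rho_X/a\}=1-O(\eta_X)$. Between the two rims, $|k_X|\le e^{-w_X/(2a^2)}$. Hence

$$\int_{s_X}k_X=1+O(\eta_X). \tag{14}$$

*Positivity.* Define

$$P(X)=\operatorname{Re}\int_{s_X}\frac{k_X}{M_U}.$$

We have $|1/M_U(s_X(u))-1/M_U(X)|\le c_0|u|$. By (12) and (14), $P(X)=1/M_U(X)+O(a)$. Since $0<M_U(X)\le e^{\sqrt2Rb}$, it follows that $P>0$ on $\{|X|\le\sqrt2R_3\}$ for small $a$.

*Convolution.* Let $X=ax$ with $|X|\le\sqrt2R_3-a^2b$, and let $X'=X-a^2U$. Expanding the squares gives

$$\varphi(x-aU)\,k_{X'}(s)=\varphi(x)\,k_X(s)\,e^{s\cdot U}.$$

Both $s_X$ and $s_{X'}$ lie in the convex set $\Omega_R$, and their rims are within $O(a^2)$ of each other. Between the rims, $|k_X|\le c_0e^{-w_X/(2a^2)}$. By (13),

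$$\varphi(x-aU)P(X')=\varphi(x)\Big(\operatorname{Re}\int_{s_X}\frac{k_X(s)\,e^{s\cdot U}}{M_U(s)}+O(\eta_X)\Big).$$

Taking the expectation over $U$ cancels $M_U$. By (14),

$$\mathbb E\big[\varphi(x-aU)P(X-a^2U)\big]=\varphi(x)\big(1+O(\eta_X)\big). \tag{15}$$

*Truncation.* Set

$$f(x)=\varphi(x)P(ax)\,\mathbf 1\{|ax|\le\sqrt2R_2\},\qquad q(x)=\mathbb Ef(x-aU).$$

By (15), $q=\varphi\,(1+O(\eta_X))$ when $|X|\le\sqrt2R_2-a^2b$. By (15) and positivity, $0\le q\le\varphi\,(1+O(\eta_X))$ when $|X|\le\sqrt2R_2+a^2b$. Beyond that radius, $q=0$. In particular, for some $c'>0$ and small $a$,

$$0\le q\le(1+e^{-c'/a^2})\,\varphi\quad\text{everywhere}. \tag{16}$$

The choice of contour gives $\eta_X^2\,\varphi(x)=(2\pi)^{-d/2}a^{-2d}e^{-R^2/a^2}$, independently of $x$. Therefore

$$\chi:=\int\Big(\frac q\varphi-1\Big)^2\varphi\le c_0a^{-3d}e^{-R^2/a^2}+\varphi\{|ax|>\sqrt2R_2-a^2b\}\le c_0a^{-3d}e^{-R_2^2/a^2}.$$

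Let $m_0=\int f=\int q$, so that $|m_0-1|\le\sqrt\chi$. Give $Y$ the density $f/m_0$. Then $Y+aU$ has density $q/m_0$. Since the KLD is at most the chi-square divergence, $D(Y+aU\|\varphi)\le\chi/m_0^2$. This proves (i).

Part (ii) follows from (16), with $1-\varepsilon=m_0/(1+e^{-c'/a^2})$. ∎

## Appendix E: Proof of Lemma 3

Let $\tilde G_j=G_j(\Gamma^{1/2})^+$, where $+$ denotes the pseudoinverse. Then $G_je=\tilde G_j\Gamma^{1/2}e$, and $\sum_j\tilde G_j^T\tilde G_j=\Pi$, the orthogonal projection onto the range of $\Gamma$.

Let $\mathcal G$ be the $N$-block Toeplitz matrix built from $(\tilde G_j)$, with block columns $g_1,\dots,g_N$. Then

$$D_N=\Delta\Big(a\sum_kg_kV_k\Big),$$

where the $V_k$ are iid copies of $V$. Uniformly in $N$,

$$\|g_k\|\le1,\qquad \|\mathcal G\|^2\le\Lambda:=\Big(\sum_j\|\tilde G_j\|\Big)^2,\qquad \|g_k^Tg_l\|\le\alpha_{|k-l|},$$

where $\alpha_i=\sum_j\|\tilde G_j\|\,\|\tilde G_{j+i}\|$ is summable.

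Choose $R_2\in(R_1,R)$ and $\delta\in(0,1)$ such that $R_2^2(1-\delta)/(1+\delta)>R_1^2$. Choose an integer $\ell\ge1$ with $2\sum_{i>\ell}\alpha_i\le\delta$. Put

$$\eta=\delta/\Lambda,\qquad a'=a\sqrt{\frac{1+\delta}{1-\delta}}.$$

*Step 1: hide almost every sample exactly.* Apply Lemma 2(ii) at amplitude $a/\sqrt\eta$ and rescale. For some $c>0$ and all small $a$,

$$\mathcal N(0,\eta I_p)=(1-\varepsilon)\,\mathrm{Law}(Y+aV)+\varepsilon\varrho,\qquad \varepsilon\le e^{-c/a^2}.$$

The attacker marks each index independently with probability $\varepsilon$. Let $S$ be the marked set. It then draws independent $Y_k$, distributed as $Y$ for $k\notin S$ and as $\varrho$ for $k\in S$. This use of a mixture is a splitting device in the spirit of Nummelin [19]. The vectors

$$W_k=Y_k+aV_k\,\mathbf 1\{k\notin S\}$$

are iid $\mathcal N(0,\eta I_p)$.

*Step 2: allocate the remaining variance.* Split $S$ into clusters by cutting at every gap longer than $\ell$. For a set of indices $\mathcal C$, let $\mathcal G_{\mathcal C}$ collect the corresponding block columns. For each cluster, put

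$$P_{\mathcal C}=\mathcal G_{\mathcal C}^T\mathcal G_{\mathcal C}+\delta I,\qquad O_{\mathcal C}=\mathcal G_{\mathcal C}P_{\mathcal C}^{-1/2}.$$

By the choice of $\ell$ and the Schur test, the part of $\mathcal G_S^T\mathcal G_S$ that links different clusters has norm at most $\delta$. Hence $\mathcal G_S^T\mathcal G_S\preceq\operatorname{diag}(P_{\mathcal C})$, which implies $\sum_{\mathcal C}O_{\mathcal C}O_{\mathcal C}^T\preceq I$. Since $\eta\,\mathcal G\mathcal G^T\preceq\delta I$,

$$\Theta_S:=I-\eta\,\mathcal G\mathcal G^T-(1-\delta)\sum_{\mathcal C}O_{\mathcal C}O_{\mathcal C}^T\succeq0 .$$

Let $V_{\mathcal C}$ stack the $V_k$ with $k\in\mathcal C$, and put $U_{\mathcal C}=(1+\delta)^{-1/2}P_{\mathcal C}^{1/2}V_{\mathcal C}$. Then

$$a\,\mathcal G_{\mathcal C}V_{\mathcal C}=\sqrt{1-\delta}\;O_{\mathcal C}\,a'U_{\mathcal C}. \tag{17}$$

Moreover, $U_{\mathcal C}=\sum_{k\in\mathcal C}E_kV_k$ for real matrices $E_k$ satisfying

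$$E_k^TE_k=\frac{g_k^Tg_k+\delta I}{1+\delta}\preceq I.$$

*Step 3: cover each cluster.* Fix an integer $j_*$ with $cj_*\ge R^2$.

Suppose $|\mathcal C|\le j_*$. Then $U_{\mathcal C}$ has dimension at most $pj_*$ and norm at most $j_*b$. Its Laplace transform is $\prod_kM_V(E_k^Ts)$. Each $E_k^T$ maps $\Omega_R$ into $\Omega_R$, so this product has modulus at least $b^{-j_*}$ on $\Omega_R$. Lemma 2(i) therefore gives $Z_{\mathcal C}$ with

$$D(Z_{\mathcal C}+a'U_{\mathcal C}\|\varphi)\le e^{-R_2^2/a'^2}.$$

The required smallness of $a$ is uniform over all such clusters.

If $|\mathcal C|>j_*$, take $Z_{\mathcal C}\sim\varphi$. By convexity, and because the $V_k$ are independent with mean zero, the divergence is at most

$$\tfrac12a'^2\,\mathbb E|U_{\mathcal C}|^2\le\tfrac12a'^2b^2|\mathcal C|.$$

*Step 4: assemble the attack.* Given $S$, draw the $Y_k$, the $Z_{\mathcal C}$ and $Z_0\sim\mathcal N(0,\Theta_S)$ independently. Put

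$$Z=\sum_kg_kY_k+\sqrt{1-\delta}\sum_{\mathcal C}O_{\mathcal C}Z_{\mathcal C}+Z_0 .$$

This vector is independent of the watermark. By (17),

$$Z+a\sum_kg_kV_k=\sum_kg_kW_k+\sqrt{1-\delta}\sum_{\mathcal C}O_{\mathcal C}\,(Z_{\mathcal C}+a'U_{\mathcal C})+Z_0. \tag{18}$$

Given $S$, the vectors $(W_k)_k$, $Z_0$ and the $Z_{\mathcal C}+a'U_{\mathcal C}$ are independent, because they involve disjoint sets of watermark samples.

Suppose each $Z_{\mathcal C}+a'U_{\mathcal C}$ is replaced by an independent standard Gaussian vector. Given $S$ and $(W_k)$, the last two terms of (18) then sum to $\mathcal N(0,I-\eta\,\mathcal G\mathcal G^T)$. The first term has law $\mathcal N(0,\eta\,\mathcal G\mathcal G^T)$, so the total has law exactly $\varphi$. Data processing and the chain rule give

$$D_N\le\mathbb E\sum_{\mathcal C}D(Z_{\mathcal C}+a'U_{\mathcal C}\|\varphi),$$

where the divergences are conditional on $S$.

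An index in a cluster of size greater than $j_*$ belongs to a chain of $j_*+1$ marked indices with gaps at most $\ell$. This has probability at most $(j_*+1)\ell^{j_*}\varepsilon^{j_*+1}$. There are at most $N$ clusters, so

$$\frac{D_N}N\le e^{-R_2^2/a'^2}+\tfrac12a'^2b^2(j_*+1)\ell^{j_*}e^{-R^2/a^2}.$$

For small $a$, independently of $N$, the right side is at most $e^{-R_1^2/a^2}$. ∎

## Appendix F: Proofs of Theorem 3, Theorem 4 and Proposition 1

*Theorem 3.* Some linear form of $V$ is bounded and nonconstant. Its Laplace transform is entire and of exponential type. If it had no zero, Hadamard's factorization theorem would make it an exponential, and the linear form would be constant. So $M_V$ has a zero. Since $M_V(0)=1$, the minimum $\Psi$ is attained and lies in $(0,\infty)$.

If $R^2<\Psi$, then $M_V$ has no zero on the compact set $\Omega_R$. Hence $V$ is $(R,b)$-regular for some $b$. Lemma 3 gives

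$$\limsup_{a\to0}a^2\log I_{\rm inn}\le-\Psi.$$

For the reverse inequality, use the notation of Appendix E. Let $s_0$ be a zero with $\psi(s_0)=\Psi$. Since $M_V(\Pi s)=M_V(s)$ and $\psi(\Pi s)\le\psi(s)$, we may assume $s_0=\Pi s_0$.

For $N\ge n$, the matrix $\Pi_N=g_1^Tg_1$ has the same range as $\Pi$, and $\Pi_N\to\Pi$ as $N\to\infty$. Put $s_N=g_1\Pi_N^+s_0$. Then $g_1^Ts_N=s_0$ and $\psi(s_N)\to\Psi$.

The Laplace transform of $\sum_kg_kV_k$ is $\prod_kM_V(g_k^Ts)$, which vanishes at $s_N$. Lemma 1 and $I_{\rm inn}\ge D_N/N$ give

$$\liminf_{a\to0}a^2\log I_{\rm inn}\ge-\psi(s_N).$$

Let $N\to\infty$. ∎

*Theorem 4.* Every law in $\mathcal E_J$ satisfies $e_0^T\Gamma e_0\le\kappa J$, with equality for the stated binary watermark. This proves the claim about $I_{\rm jt}$.

Put $a=\sqrt{\kappa J}$ and $V=\Gamma^{1/2}e_0/a$, so that $|V|\le1$. For $R<\pi/2$ and $s\in\Omega_R$,

$$\operatorname{Re}M_V(s)=\mathbb E\big[e^{\sigma\cdot V}\cos(t\cdot V)\big]\ge e^{-\sqrt2R}\cos R .$$

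Thus $V$ is $(R,b)$-regular with the same $b$ for all these laws. Lemma 3 gives the upper bound uniformly over $\mathcal E_J$.

For the binary watermark, $M_V(s)=\cosh(s\cdot v)$ for a real unit vector $v$. Hence $\Psi=\pi^2/4$, and Theorem 3 gives the matching lower bound. ∎

*Proposition 1.* Let $X=Z+\mathcal G_N\mathbf e$. The KLD of $(X,\mathbf e)$ from $\varphi\otimes\mathrm{Law}(\mathbf e)$ equals $D(X\|\varphi)$ plus the mutual information between $X$ and $\mathbf e$. That mutual information lies in $[0,N\mathsf H]$. Minimizing over $Z$, dividing by $N$ and letting $N\to\infty$ proves the two inequalities.

Under the mean constraint, $I_{\rm inn}\le I_{\rm jt}\le\kappa J/2$. Let $e_0=\pm\sqrt{J/\varpi}\,v_*$ with probability $\varpi/2$ each, and let $e_0=0$ otherwise. Then $\Delta LQG=J$ and $I_{\rm jt}=\kappa J/2$, while $\mathsf H\to0$ as $\varpi\to0$. ∎
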